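\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Gibbs}{Gibbs}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\def\>{\rangle}
\def\<{\langle}

\begin{document}

\title{Sublinear quantum algorithms for correlated equilibria\\ of many-player quantum games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a quantum game, each of $m$ players sends an $n$-dimensional state to a referee, who pays them according to a joint measurement. Given block-encodings of the payoff observables and of their complex conjugates, we prepare an $\eps$-correlated equilibrium of any general-sum game with $n^{1/2+\gamma}\poly(m)$ gates and queries. Here $\eps,\gamma>0$ are arbitrary constants, and the degree of the polynomial depends on them. The exponent $1/2$ cannot be lowered. The output must be a quantum state, since a classical description requires $\Omega(n/\log n)$ queries. The result follows from a simulation theorem for networks of Gibbs states, in which each Hamiltonian depends on earlier states. We also prepare approximate Nash equilibria of common-interest quantum games, at fixed accuracy, with $\sqrt n\poly(m,\log n)$ gates and queries.
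\end{abstract}

\section{Introduction}

\paragraph{Motivations.}
Li, Chakrabarti and Wu \cite{LCW} ran multiplicative weights on a quantum computer in time proportional to the square root of the dimension, and applied this to classification and zero-sum matrix games. Their method measures each weight state and writes down the outcome. Every later state is rebuilt from this classical record. They identified the impossibility of reusing earlier weight states as a basic difficulty, and asked which other equilibrium problems admit such speedups.

We study this question for games with many players, unrelated payoffs, and quantum strategies. In a \emph{quantum game}, player $i\in[m]$ holds a register $\C^n$ and has a Hermitian payoff observable $H_i$ on $(\C^n)^{\otimes m}$ with $\|H_i\|\le1$. A joint state $\varrho$ is an \emph{$\eps$-correlated equilibrium} \cite{Zhang,LPSV} if
\begin{align}\label{eqn:CE}
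\tr\big[H_i\,(\mathcal N_i\otimes\mathrm{id})(\varrho)\big]\le\tr[H_i\varrho]+\eps
\end{align}
for every player $i$ and every channel $\mathcal N_i$ on that player's register. A product state satisfying \eqref{eqn:CE} is an \emph{$\eps$-Nash equilibrium}. Classical games correspond to diagonal $H_i$.

\medskip\noindent\textbf{Quantum input model:} we can apply block-encodings of each $H_i$ and of its entrywise conjugate $\overline{H_i}$, with controls and inverses. They act on $\poly(m,\log n)$ qubits.
\medskip

The conjugates come for free if the $H_i$ are real, or if the referee is given as a circuit.

The classical record is not available here. A learner must respond to the density matrices of its opponents, and measuring them in a fixed basis loses information that affects the payoffs. Tomography costs about $n$ queries. Preparing the earlier states again whenever they are needed makes the cost exponential in the number of rounds. Keeping a stock of copies appears to conflict with the no-cloning theorem.

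\paragraph{Contributions.}
We show that the square-root dependence on the dimension essentially survives.

\begin{theorem}[Main theorem]\label{thm:main}
Fix $\eps,\gamma\in(0,1/2)$. In the input model above, there is a quantum algorithm whose output state is an $\eps$-correlated equilibrium of the given $m$-player quantum game. It uses $O(n^{1/2+\gamma}m^{c})$ gates and queries and $O(n^{\gamma}m^{c})$ qubits, where $c=(\eps\gamma)^{-O(1/\eps)}$. The output is within $\eps$, in trace norm, of a fully separable state.
\end{theorem}

The conditions \eqref{eqn:CE} concern a matrix of dimension $n^m$, so a generic square-root speedup would give $n^{m/2}$. Theorem~\ref{thm:lower} shows that $\Omega(\sqrt n)$ queries are necessary, and that a classical description of an equilibrium requires $\Omega(n/\log n)$. The exponent $c$ is large, and we do not claim optimality in $m$ or $\eps$.

Our main technical result, Theorem~\ref{thm:network}, simulates coupled matrix multiplicative weights learners. It assumes no monotonicity, potential function, or stability of the dynamics. It produces copies of states that satisfy every update rule approximately, which is all that a regret analysis needs.

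\paragraph{Application to common-interest games.}
When all players have the same payoff observable, a Nash equilibrium is a product state whose value cannot be raised by changing one factor. At fixed accuracy we prepare such states with $\sqrt n\poly(m,\log n)$ gates and queries (Theorem~\ref{thm:nash}).

\paragraph{Related works.}
\begin{itemize}[leftmargin=*]
\item For classical games, square-root speedups are known in the zero-sum case \cite{LCW,vAG,BGJST}. The result closest to ours is by Li, Wang and Zhang \cite{LWZ}, who find correlated equilibria of classical $m$-player games with $\tilde O(m\sqrt n)$ queries at fixed accuracy. These algorithms record sampled actions. Quantum SDP solvers \cite{BKLLSW} handle one matrix player by recording the moves of its classical opponent.

\item For quantum games, Jain and Watrous \cite{JW} and Vasconcelos et al.\ \cite{VVMPJ} treat the zero-sum case. Lin et al.\ obtain separable coarse correlated equilibria of general-sum games \cite{LPSV} and study common-interest games \cite{LPSV2}. These methods update explicit $n\times n$ matrices. We know of no earlier algorithm for general-sum quantum games that is sublinear in $n$.

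\item Our learning rule is not new. It combines matrix multiplicative weights \cite{AK} with the reduction from swap regret to external regret of Dagan et al.\ \cite{DDFG} and Peng and Rubinstein \cite{PR}. Our contribution is its implementation.

\item Copies of a state serve as a program in density matrix exponentiation \cite{LMR}, and Lemma~\ref{lem:poly} is an exact algebraic version of that idea. Iterating nonlinear maps on copies ordinarily has exponential cost \cite{LO}. Lemma~\ref{lem:copy}, which avoids this cost, is a quantum central limit argument in the tradition of \cite{CH}, proved by Lindeberg replacement.
\end{itemize}

\section{Preliminaries}

\paragraph{Notations.}
We take $n\ge2$ to be a power of two. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for operators, while $\|\cdot\|_1$ and $\|\cdot\|_2$ are Schatten norms. Distances between mixed states are in $\|\cdot\|_1$. We write $\Gibbs(h)=e^h/\tr e^h$.

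\paragraph{Quantum oracle and complexity measure.}
The \emph{cost} of a circuit is its number of queries and two-qubit gates. A possibly rectangular operator $A$ is available \emph{at scale $\beta$} if $A/\beta$ is the block of a circuit obtained by fixing ancillas to $|0\>$. We use the following facts \cite{GSLW}, where $\xi_0$ is the error.
\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item Scales multiply under products. If $A_j$ has scale $\beta_j$, then $\sum_jc_jA_j$ has scale $\sum_j|c_j|\beta_j$. Each constituent is used once.
\item If $\|A\|\le(1-t)\beta'$, the scale can be lowered from $\beta$ to $\beta'$ with $O\big(\frac{\beta}{t\beta'}\log\frac{\beta}{\beta'\xi_0}\big)$ uses.
\item A real even or odd polynomial of degree $d$, bounded by $1$ on $[-1,1]$, can be applied to the singular values of $A/\beta$ with $d$ uses. For Hermitian $A$, implementing $e^{itA}$ takes $O(\beta|t|+\log\xi_0^{-1})$ uses.
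\end{enumerate}

\paragraph{Three inequalities.}
Let $p$ have degree $d$ and satisfy $|p|\le1$ on $[-1,1]$. For Hermitian contractions $A,A'$ and real $t$,
\begin{align}
\|p(A)-p(A')\|&\le2d^3\|A-A'\|,\label{eqn:lip}\\
|p(it)|&\le\big(|t|+\sqrt{1+t^2}\big)^d\le e^{d|t|}.\label{eqn:bernstein}
\end{align}
The first holds because the Chebyshev coefficients of $p$ are at most $2$, and the Chebyshev recurrence gives $\|T_j(A)-T_j(A')\|\le j^2\|A-A'\|$. The second is the Bernstein--Walsh inequality. Finally, for $d\times d$ Hermitian matrices $A_j$ and independent standard Gaussians $\gamma_j$, we have \cite{Tropp}
\begin{align}\label{eqn:tropp}
\Pr\Big[\Big\|\sum_j\gamma_jA_j\Big\|\ge t\Big]\le2d\exp\Big(-\frac{t^2}{2\|\sum_jA_j^2\|}\Big).
\end{align}

\section{Simulating Gibbs networks}

\begin{definition}
A \emph{Gibbs network} has nodes $v=1,\dots,V$. Node $v$ has a \emph{field}, which is a function of $n\times n$ matrices $\rho_u$ attached to the nodes $u<v$:
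\begin{align}\label{eqn:field}
h_v(\rho)=\sum_a c_a\tr_{1,\dots,r_a}\big[H_a\,(I\otimes\theta_{a,1}\otimes\dots\otimes\theta_{a,r_a})\big].
\end{align}
The $c_a$ are real, and each $H_a$ is an input observable with its registers in some order. Each $\theta_{a,j}$ is a prescribed convex combination of the $\rho_u$. Within one term, these combinations use disjoint sets of nodes. The nodes appearing in \eqref{eqn:field} are the \emph{inputs} of $v$.

Every node also has an \emph{anchor} $v^*\le v$. The network has \emph{drift} $\ell$ if $\|h_v(\rho)-h_{v^*}(\rho)\|\le\ell$ for all $v$ and all density matrices $\rho_u$. The \emph{depth} of $v$ is one more than the largest depth of an input of $v^*$, and is $1$ if $v^*$ has no inputs.
\end{definition}

Depth is measured through the anchors. A long sequence of small updates can therefore have small depth.

\begin{theorem}\label{thm:network}
Let $\eps\in(0,1/2)$, and consider a Gibbs network of drift $\ell$ whose nodes have depth at most $D$. Let $S$ be an integer upper bound on $V$, $1/\eps$, $\log_2n$, the number of qubits of each oracle, and, for every field, the number of terms, each $r_a$, and $\sum_a|c_a|$. Put
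\[
K=e^{(\ell+1)/\eps}S^{D}.
\]
Given block-encodings of all $H_a$ and $\overline{H_a}$, Algorithm~\ref{algo:main} has cost $\sqrt n\,K^{O(1)}$ and uses $K^{O(1)}$ qubits. Its output is within $1/S$ of a mixture of states $\bigotimes_v\rho_v^{\otimes S}$, each of which satisfies
\begin{align}\label{eqn:goal}
\|\rho_v-\Gibbs(h_v(\rho))\|_1\le\eps\qquad\text{for all }v.
\end{align}
\end{theorem}

All implicit constants in this section are absolute.

\subsection{Techniques}

We keep many copies of a purification of each $\rho_u$, and spend some of them to make copies for the next node. This cannot work for arbitrary unknown states. If $H$ is the swap operator, the field generated by a pure state is the projector onto it. The low-temperature Gibbs state is then the state itself, so we would have a cloner. The algorithm must use the fact that its inputs are themselves Gibbs states.

\paragraph{Filtering.}
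We split each state into energy slices. Before using a slice, we pass it through a spectral filter of its anchor's field. This barely changes the state. It confines the slice to a subspace whose dimension exceeds the slice's effective rank by a factor of only $K^{O(1)}$.

\paragraph{A norm bound.}
From the filtered copies we build an operator $W$ whose expectation is the desired purification. The norm of $W$ can be of order $\sqrt n$. We show that it has constant norm on the states we hold, once it is averaged over many copies. It can then be truncated to a contraction at cost about $\sqrt n$. This is the only source of the factor $\sqrt n$.

\paragraph{Replenishing the stock.}
The contraction has Hermitian components. We couple them to commuting quadratures of a bosonic system. This turns $N$ inputs into about $N^{6/5}$ copies of one random state near the target, independently of the dimension.

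\subsection{Functions of a state from its copies}

Set $\delta=\eps/C_0$ for a large constant $C_0$, and enlarge $S$ by a constant factor so that $S\ge1/\delta$. We may assume $\ell\le2S$ and $D\le S$. Define
\[
\omega=(\ell+1)/\delta,\qquad \xi=e^{-2S},\qquad \mathcal E=\delta\mathbb Z\cap[-2S,2S].
\]
Then $e^\omega\le K^{O(1)}$ and $\omega\le3S^2$.

We treat (B2) and (B3) as exact. By \eqref{eqn:lip}, applied to Hermitian dilations, each nested use multiplies errors by a polynomial in its degree. The total factor below is $(nK)^{O(1)}$. Hence $\xi_0=(nK)^{-C}$ suffices for a large constant $C$, and $\log\xi_0^{-1}\le S^{O(1)}$.

\paragraph{Registers.}
A copy of a node lives in $Y=\C^{\mathcal E}\otimes X\otimes X'$, where $X=X'=\C^n$. We view $\psi\in Y$ as a list $(\psi_\lambda)_{\lambda\in\mathcal E}$ of $n\times n$ matrices. Its reduced state on $X$ is $\sum_\lambda\psi_\lambda\psi_\lambda^\dagger$. For a Pauli string $\pi$ and $x=(\lambda,\pi)$, let $|x\>$ be the list with $\pi/\sqrt n$ in position $\lambda$ and zeros elsewhere. These vectors form an orthonormal basis. Call $\psi$ \emph{real} if its coordinates in this basis are real, that is, if every $\psi_\lambda$ is Hermitian. Swapping $X$ and $X'$ maps a real vector to its entrywise conjugate.

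\paragraph{Programs.}
A \emph{$k$-copy program} is a Hermitian operator $A$ on a target $\C^n$ and on $k$ copies of $Y$ for each of a set of nodes. For trace-one matrices $\tau=(\tau_u)$ on $Y$, not necessarily positive, its \emph{symbol} is
\[
\widehat A(\tau)=\tr_{\rm copies}\big[A\,(I\otimes\tau^{\otimes k})\big],\qquad \tau^{\otimes k}=\bigotimes_u\tau_u^{\otimes k}.
\]
If two operators share the target and use disjoint copies, the symbol of their product is the product of their symbols.

We need two profiles. Let $g(y)=\sech y$ and $\Delta(y)=\max\{0,1-|y|/\omega\}$, and put $f=(\Delta*g)/(\Delta*g)(0)$. Both $f$ and $g$ equal $1$ at zero. Their Fourier transforms are nonnegative and $O(\omega e^{-|t|})$. Since $(\Delta*g)(0)\ge1$ and $\int g=\pi$,
\begin{align}\label{eqn:f}
0\le1-f(y)\le\pi|y|/\omega,\qquad 0\le f(y)\le2\omega e^{\omega-|y|}.
\end{align}

\begin{lemma}\label{lem:poly}
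For $u\in\{f,g\}$ there is a real polynomial $\tilde u$ of degree $S^{O(1)}$, with $|\tilde u-(1-\delta)u|\le\xi$ on $[-4S,4S]$, such that the following holds. Any program $A$ at scale $4S$ yields a program at scale $1$ whose symbol is exactly $\tilde u(\widehat A(\tau))$ for all Hermitian $\tau$. The cost and the number of copies grow by a factor $S^{O(1)}$.
\end{lemma}

\begin{proof}
Periodize $u$ with period $S^3$. By Poisson summation the Fourier coefficients are nonnegative. Keep the frequencies $|t|\le S^2$ and normalize. This gives a convex combination of $O(S^5)$ functions $e^{ity}$ that is within $\xi/2$ of $u$ on $[-4S,4S]$.

Let $q=\lceil128S^6/\delta\rceil$ and $\theta=4S^3/q$. For a frequency $t$, form
\[
E_t=\sum_{j=0}^{S^2}\frac{(it/q)^j}{j!}A_1\cdots A_j,
\]
where $A_1,A_2,\dots$ are instances of $A$ on disjoint copies. Because $A_1$ is Hermitian, $\|E_t\|\le\sqrt{1+\theta^2}+\theta^2\le e^{2\theta^2}$. By (B1) and (B2), $E_t$ is available at scale $e^{3\theta^2}$ with $S^{O(1)}$ uses of $A$.

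Multiply $q$ instances of $E_t$ on disjoint copies. The product has scale $e^{3q\theta^2}\le e^{3\delta/8}$. Its symbol is a fixed polynomial in $\widehat A$, and by Taylor's theorem this polynomial is within $\xi/2$ of $e^{ity}$ on $[-4S,4S]$. Take the convex combination over $t$, take the Hermitian part, and multiply by $1-\delta$. The scale is now at most $1$.
\end{proof}

\paragraph{Filtered states.}
For Hermitian $\tau$, put $\tau_{v,\lambda}=\tr_{X'}\<\lambda|\tau_v|\lambda\>$. Define, in the order of the nodes,
\begin{align}
h_v[\tau]&=h_v(\sigma(\tau)),\qquad P_{v,\lambda}=\tilde f(h_{v^*}[\tau]-\lambda),\nonumber\\
\sigma_v(\tau)&=\sum_\lambda P_{v,\lambda}\tau_{v,\lambda}P_{v,\lambda}+\Big(1-\sum_\lambda\tr P_{v,\lambda}\tau_{v,\lambda}P_{v,\lambda}\Big)|0\>\<0|.\label{eqn:sigma}
\end{align}
If the $\tau_u$ are states, induction shows that $\|h_v[\tau]\|\le S$, that $\|P_{v,\lambda}\|\le1$, and that $\sigma_v(\tau)$ is a state. We write $\psi$ in place of $\tau$ when $\tau_u=|\psi_u\>\<\psi_u|$.

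\begin{lemma}\label{lem:program}
For every $v$ there is a program at scale $2S$, on copies of the nodes $u<v$, with symbol $h_v[\tau]$. There is also a channel that maps $\tau^{\otimes k}$ to within $O(S^{-4})$ of $\sigma_v(\tau)$ whenever the $\tau_u$ are states. Both have cost and number of copies $S^{O(D)}$.
\end{lemma}

\begin{proof}
For a Hermitian $F$ at scale $1$, acting on $X$ and other registers, define the channel
\[
\mathcal T_F(\varrho)=\tr_{\text{all but }X}(F\varrho F)+\tr[(I-F^2)\varrho]\,|0\>\<0|.
\]
It runs the block-encoding and outputs $|0\>$ if the ancillas are nonzero.

Suppose that we have the program for $h_{v^*}$. Lemma~\ref{lem:poly} gives programs with symbols $P_{v,\lambda}$. Take one copy of node $v$, and apply the program for $\lambda$ to its register $X$, controlled on its label $\lambda$. Let $F_1,\dots,F_p$ be $p=S^4$ instances of this operator that share the copy of $v$ and otherwise use disjoint copies. Let $F$ be their average, and set
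\[
\mathcal L_v=\frac p{p-1}\mathcal T_F-\frac1{p(p-1)}\sum_i\mathcal T_{F_i}.
\]
Only products of $F_i$ and $F_j$ with $i\ne j$ remain. Thus $\mathcal L_v(\tau^{\otimes k})=\sigma_v(\tau)$ exactly. The coefficients have absolute sum $1+2/(p-1)$, and $\mathcal T_F$ is the required channel.

To obtain a field, take each term of \eqref{eqn:field}. Apply to each argument register of $H_a$ the adjoint of the appropriate convex combination of maps $\mathcal L_u$, using disjoint copies. The adjoint of a channel is implemented by conjugating with its circuit. By (B1), with a separate control register for each argument, the scale is at most $S(1+2/(p-1))^S\le2S$. Each unit of depth multiplies the cost and the number of copies by $S^{O(1)}$.
\end{proof}

\subsection{Quantum state preparation from filtered copies}

Fix a node $v$ and real unit vectors $\psi=(\psi_u)_{u<v}$. Write $Z_u=\tr e^{h_u[\psi]}$. We call $\psi$ \emph{flat} if
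\begin{align}\label{eqn:flat}
\|\psi_{u,\lambda}\|^2\le e^\lambda/Z_u\qquad\text{for all }u<v\text{ and }\lambda\in\mathcal E.
\end{align}
This bound on spectral norms is the only property of the earlier nodes that we use.

Suppose that we know a number $Z\ge Z_v$. Let $\alpha_\lambda=\sqrt{\delta e^\lambda/(\pi Z)}$ for $\lambda\le\ln(Z/\delta)$, and $\alpha_\lambda=0$ otherwise. Then $\|\alpha\|^2=O(1/\delta)$. Let $A_\lambda$ be the program at scale $1$ with symbol $\tilde g(h_v[\tau]-\lambda)$, which uses $k=S^{O(D)}$ copies. Define an operator that appends a new register $Y$ to the copies:
\[
W=\sum_\lambda\alpha_\lambda|\lambda\>\otimes\sum_{i=1}^n\big(A_\lambda|i\>_X\big)|i\>_{X'}=\sum_xW_x\otimes|x\>.
\]
Each $W_{(\lambda,\pi)}=\alpha_\lambda\tr_X[\pi A_\lambda]/\sqrt n$ is Hermitian. The symbol $\widehat W(\tau)=\sum_x\tr[W_x\tau^{\otimes k}]|x\>$ is a vector in $Y$. For Hermitian $\tau$ it equals $(\alpha_\lambda\tilde g(h_v[\tau]-\lambda))_\lambda$.

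\begin{lemma}\label{lem:target}
Let $\phi=(\alpha_\lambda g(h_v[\psi]-\lambda))_\lambda$. Then $\|\phi\|^2=(1+O(\delta))Z_v/Z$ and $\|\widehat W(\psi)-\phi\|=O(\delta)$. If a unit vector $\psi_v$ is within $O(\delta)$ of $\phi/\|\phi\|$, then
\[
\|\sigma_v(\psi)-\Gibbs(h_v[\psi])\|_1=O(\delta).
\]
\end{lemma}

\begin{proof}
The function $w(y)=e^{-y}g(y)^2$ has integral $\pi$, has bounded variation, and is at most $4e^{-|y|}$. For every real $y$,
\begin{align}\label{eqn:riemann}
\sum_\lambda\alpha_\lambda^2g(y-\lambda)^2=\frac{e^y}{\pi Z}\sum_{\lambda:\,\alpha_\lambda\ne0}\delta\,w(y-\lambda)=O(e^y/Z).
\end{align}
An eigenvalue $y$ of $h=h_v[\psi]$ satisfies $|y|\le S$ and $y\le\ln Z$. The Riemann sum then covers $[-\ln\delta^{-1},\ln\delta^{-1}]$, so \eqref{eqn:riemann} equals $(1+O(\delta))e^y/Z$. This gives $\|\phi\|$, and shows that the reduced state of $\phi/\|\phi\|$ is within $O(\delta)$ of $\Gibbs(h)$. Also $\|\widehat W(\psi)-\phi\|\le\delta\|\phi\|+\xi\sqrt n\|\alpha\|=O(\delta)$.

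The same computation with $y^2w(y)$ gives $\sum_\lambda\|(h-\lambda)\phi_\lambda\|_2^2=O(\|\phi\|^2)$. By \eqref{eqn:f} and the drift bound,
\[
\|(I-P_{v,\lambda})\phi_\lambda\|_2\le2\delta\|\phi_\lambda\|_2+\frac\pi\omega\Big(\ell\|\phi_\lambda\|_2+\|(h-\lambda)\phi_\lambda\|_2\Big).
\]
Since $\omega=(\ell+1)/\delta$, the vector $(P_{v,\lambda}\psi_{v,\lambda})_\lambda$ is within $O(\delta)$ of $\phi/\|\phi\|$. The last claim follows from \eqref{eqn:sigma}.
\end{proof}

The next lemma is where the filters are used. It tolerates noise in every coordinate, even when the total noise has norm far larger than $1$.

\begin{lemma}\label{lem:noise}
There is $s_0=K^{-O(1)}$ such that the following holds for flat $\psi$ and $s\le s_0$. Let the $z_u$ be independent circular complex Gaussian vectors in $\psi_u^\perp$, with variance $s^2$ per coordinate. Put $\tau_u=|\psi_u\>\<\psi_u|+|z_u\>\<\psi_u|+|\psi_u\>\<z_u|$. Then $\E\|\widehat W(\tau)\|^2=O(1)$.
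\end{lemma}

\begin{proof}
We first show that $\|h_u[\tau]-h_u[\psi]\|\le1$ for all $u\le v$, except with very small probability. Write $\sigma_u(\tau)=\sigma_u'+\nu_u$. Here $\sigma'_u$ is \eqref{eqn:sigma} with the noiseless $\psi_u$ but with the filters evaluated at $\tau$. The remainder $\nu_u$ is real-linear in $z_u$.

Expand the convex combinations in the fields $h_u$, $u\le v$. Each resulting term contracts some $H_a$ with the matrices $\sigma_u(\tau)$ of distinct nodes. Perform these contractions in increasing order of $u$. There are at most $S^{S+3}$ contraction steps in all. In a step for node $u$, the current Hermitian operator $O$ and the filters of $u$ depend only on earlier noise. Say that the step \emph{fails} if $\|\tr_X[O\nu_u]\|>\vartheta\|O\|$, where $\vartheta=S^{-CD}$ for a large constant $C$.

\emph{When no step fails.} Let $d_j$ be the largest $\|\sigma'_u-\sigma_u(\psi)\|_1$ over nodes of depth at most $j$, so $d_1=0$. If the anchor field of $u$ has moved by at most $1$, its filters are contractions and $\sigma'_u$ is a state. A step for $u$ then multiplies $\|O\|$ by at most $1+\vartheta$. If $u$ has depth at most $j$, the step adds at most $(d_j+\vartheta)\|O\|$ to the distance from the noiseless contraction. Hence a field whose inputs have depth at most $j$ moves by at most $3S^2(d_j+\vartheta)$. By \eqref{eqn:lip} and \eqref{eqn:sigma}, $d_{j+1}\le S^{O(1)}(d_j+\vartheta)$. By induction every field moves by at most $1$. For $h_u$, this argument uses only steps for nodes before $u$.

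\emph{The first failure.} Condition on the noise before $u$, and suppose that no step for an earlier node fails. Normalize $\|O\|=1$ and put $O'=O-\<0|O|0\>\otimes I_X$, so $\|O'\|\le2$. Write $P_\lambda$ for the filters of $u$ at $\tau$, and $\psi_\lambda$ for $\psi_{u,\lambda}$. Then $\tr_X[O\nu_u]=M(z_u)+M(z_u)^\dagger$ for a linear map $M$. On the matrix unit $|i\>\<j|$ in position $\lambda$, this map takes the value
\[
M_{\lambda ij}=\<j|\,\psi_\lambda^\dagger P_\lambda\,O'P_\lambda\,|i\>,
\]
where the bra and ket act on $X$. Summing first over $i$ in one case and first over $j$ in the other gives
\[
\Big\|\sum M_{\lambda ij}M_{\lambda ij}^\dagger\Big\|\le4,\qquad
\Big\|\sum M_{\lambda ij}^\dagger M_{\lambda ij}\Big\|\le4\sum_\lambda\|\psi_\lambda\|^2\tr P_\lambda^2 .
\]
We have $\|h_{u^*}[\tau]-h_u[\psi]\|\le\ell+1$. So \eqref{eqn:f} gives
\[
\tr P_\lambda^2\le\tr|P_\lambda|\le2\omega e^{\omega+\ell+1}Z_ue^{-\lambda}+n\xi.
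\]
Flatness cancels the factor $Z_ue^{-\lambda}$, and both sums are at most $K^{O(1)}$. They do not depend on the orthonormal basis, and they can only decrease on restriction to $\psi_u^\perp$. The matrices have dimension at most $n^S$. By \eqref{eqn:tropp} and a union bound, some step fails with probability at most
\begin{align}\label{eqn:fail}
\exp\big(S^{O(1)}-s^{-2}K^{-O(1)}\big).
\end{align}

If no step fails, then $\tr e^{h_v[\tau]}\le eZ$, and \eqref{eqn:riemann} gives $\|\widehat W(\tau)\|=O(1)$. In all cases $\|\widehat W(\tau)\|\le\sqrt n\|\alpha\|\prod_u(1+2\|z_u\|)^k$. For $s\le1$, the fourth moment of this bound is at most $\exp(K^{O(1)})$. By Cauchy--Schwarz and \eqref{eqn:fail}, failures contribute at most $1$ to the expectation once $s_0$ is a small enough inverse power of $K$.
\end{proof}

Now take $N_0=\lceil8(kS/s_0)^2\rceil$ copies of every node $u<v$. Let $W^{\rm av}$ be the average of $W$ over all ways to place its $k$ slots for each node on distinct copies of that node. Put $\Psi=\bigotimes_{u<v}\psi_u^{\otimes N_0}$. Then $\<\Psi|W^{\rm av}|\Psi\>=\widehat W(\psi)$.

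\begin{lemma}\label{lem:norm}
If $\psi$ is flat, then $\|W^{\rm av}\Psi\|\le B$ for an absolute constant $B$.
\end{lemma}

\begin{proof}
The vector $W^{\rm av}\Psi$ is symmetric in the copies of each node. Decompose it orthogonally as $\sum_{\mathbf j}\zeta_{\mathbf j}$, where exactly $j_u$ copies of node $u$ lie in $\psi_u^\perp$. Only $j_u\le k$ occurs. Take Gaussians $z_u$ as in Lemma~\ref{lem:noise}, with $s^2=2/N_0$. Since $\<\psi_u+z_u|\psi_u\>=1$,
\[
\Big\<\bigotimes_u(\psi_u+z_u)^{\otimes N_0}\Big|W^{\rm av}\Big|\Psi\Big\>=\widehat W(\tau'),\qquad\tau'_u=|\psi_u\>\<\psi_u+z_u|.
\]
The operator $\E|z_u\>\<z_u|^{\otimes j}$ is $j!\,s^{2j}$ times the symmetric projector on $(\psi_u^\perp)^{\otimes j}$. Terms of different degrees are uncorrelated. As $k\le N_0/2$,
\[
\E\|\widehat W(\tau')\|^2=\sum_{\mathbf j}\|\zeta_{\mathbf j}\|^2\prod_u\binom{N_0}{j_u}j_u!\,s^{2j_u}\ \ge\ \|W^{\rm av}\Psi\|^2.
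\]

The matrices $\tau'_u$ are not Hermitian, so we interpolate. Let
\[
\tau_u^y=|\psi_u\>\<\psi_u|+(\tfrac12-iy)|z_u\>\<\psi_u|+(\tfrac12+iy)|\psi_u\>\<z_u|.
\]
Then $y\mapsto\widehat W(\tau^y)$ is a polynomial of degree at most $kS$, with values in the Hilbert space of square-integrable random vectors. For real $|y|\le kS$ the noise is Hermitian, of strength at most $2kSs\le s_0$. Lemma~\ref{lem:noise} therefore bounds the polynomial by $O(1)$ on that interval. Apply \eqref{eqn:bernstein} to its linear functionals. At $y=-i/2$ the bound grows by at most $e^{1/2}$, and $\tau^{-i/2}=\tau'$.
\end{proof}

We truncate $W^{\rm av}$ on both sides, so that its components stay Hermitian. Define
\begin{align}\label{eqn:C}
\Phi=(W^{\rm av})^\dagger W^{\rm av},\qquad\chi=e^{-\delta^2\Phi},\qquad C_x=\delta\,\chi W^{\rm av}_x\chi,\qquad C=\sum_xC_x\otimes|x\>.
\end{align}

\begin{lemma}\label{lem:C}
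We have $\sum_xC_x^2\preceq I$, and $C$ is available at scale $4$ with cost $\sqrt n\,K^{O(1)}$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $\psi$ is flat, then $\|\delta^{-1}\<\Psi|C|\Psi\>-\widehat W(\psi)\|\le2B^2\delta$.
\item For every unit vector $\Psi'$, entry $\lambda$ of $\delta^{-1}\<\Psi'|C|\Psi'\>$ has spectral norm at most $\alpha_\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
First, $\sum_xC_x^2\preceq\delta^2\chi\Phi\chi\preceq I$. To implement $W^{\rm av}$, prepare $\alpha/\|\alpha\|$ and a maximally entangled state, and apply $A_\lambda$ to randomly permuted copies. This has scale $\beta=\sqrt n\|\alpha\|$ and cost $K^{O(1)}$. The operators $\chi$ and $\delta W^{\rm av}\chi$ apply $e^{-(\delta\beta y)^2}$ and $\delta\beta y\,e^{-(\delta\beta y)^2}$ to the singular values of $W^{\rm av}/\beta$. Both functions are analytic and $O(1)$ in the strip $|\operatorname{Im}y|\le1/(1+\delta\beta)$. Their Chebyshev series can therefore be truncated at degree $\sqrt n\,S^{O(1)}$, and (B3) gives each at scale $2$.

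For (a), let $\Xi=(\chi-I)\Psi$. Since $1-e^{-y^2}\le y$ for $y\ge0$, Lemma~\ref{lem:norm} gives $\|\Xi\|\le\delta B$. Also $\|W^{\rm av}\chi\Psi\|\le B$. The difference in (a) equals
\[
\<\Xi|W^{\rm av}|\chi\Psi\>+\<\Psi|W^{\rm av}|\Xi\>.
\]
The first term has norm at most $\delta B^2$. Because each $W_x^{\rm av}$ is Hermitian, the second has the same norm as $\<\Xi|W^{\rm av}|\Psi\>$, which is also at most $\delta B^2$.

For (b), the entry is $\alpha_\lambda$ times an average of compressions $\<\chi\Psi'|A_\lambda|\chi\Psi'\>$, and $\|A_\lambda\|\le1$.
\end{proof}

\subsection{Producing more copies than we consume}

\begin{lemma}\label{lem:copy}
Let $C_x$ be Hermitian operators with $\sum_xC_x^2\preceq I$. Suppose that $C=\sum_xC_x\otimes|x\>$ and $\sum_x\overline{C_x}\otimes|x\>$ are available at constant scale. Suppose also that we can request copies of a unit vector $\Psi$ and of $\overline\Psi$. Put $\mu=\<\Psi|C|\Psi\>$.

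There is a procedure that consumes $N$ copies and uses the two operators $\poly(N)$ times, with $\poly(N,\log\dim Y)$ other gates per ancilla qubit of the block-encodings. Its output is within $O(N^{-1/5})$ of a mixture of outcomes of the following form: an integer $j$ and $j$ copies of $w/\|w\|$, where $w\in Y$ is real and
\[
\|w-\mu\|\le N^{-1/4},\qquad\big|jN^{-6/5}-\|w\|^2\big|\le N^{-1/4}.
\]
\end{lemma}

\begin{proof}
Consider the Fock space $\bigoplus_j\mathrm{Sym}^j(Y)$, with annihilation operators $b_x$ and vacuum state $\Omega$. Let $A=\sum_xC_x\otimes b_x^\dagger$. On the $j$-particle sector, $A$ applies $C$, symmetrizes, and multiplies by $\sqrt{j+1}$. Its norm there is at most $\sqrt{j+1}$. Since the $C_x$ are Hermitian,
\[
G:=A-A^\dagger=\sum_xC_x\otimes(b_x^\dagger-b_x).
\]
Put $\theta=N^{-2/5}$. Let $\mathcal Q$ be the following channel on the Fock space. With probability $1/2$, attach $\Psi$, apply $e^{\theta G}$, and discard the attached register. Otherwise do the same with $\overline\Psi$ and $\overline{C_x}$. The procedure applies $\mathcal Q^N$ to $\Omega$ and measures the particle number.

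\emph{Comparison with a classical process.} Let $y$ be a real Gaussian vector with mean $\mu$ and second moments $\E y_xy_{x'}=\operatorname{Re}\<\Psi|C_xC_{x'}|\Psi\>$. Its covariance is positive semidefinite and has trace at most $1$. Let $\mathcal R$ be the channel that applies the random displacement $\exp(\theta\sum_xy_x(b_x^\dagger-b_x))$.

Expand $\mathcal Q(\Omega)$ and $\mathcal R(\Omega)$ in $\theta$. The terms of order at most two depend only on the first two moments. They agree, because the coin replaces $\<\Psi|C_xC_{x'}|\Psi\>$ by its real part. On the vacuum, $G^j$ has norm at most $2^j\sqrt{j!}$, and every fixed moment of $\|y\|$ is $O(1)$. Taylor's theorem gives $\|\mathcal Q(\Omega)-\mathcal R(\Omega)\|_1=O(\theta^3)$.

The operators $b_x^\dagger-b_x$ commute. In their joint spectral representation, both channels multiply the kernel of a state by a scalar function. Thus $\mathcal Q$ and $\mathcal R$ commute, and
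\[
\|\mathcal Q^N(\Omega)-\mathcal R^N(\Omega)\|_1=\Big\|\sum_{i=0}^{N-1}\mathcal Q^i\mathcal R^{N-1-i}(\mathcal Q-\mathcal R)(\Omega)\Big\|_1=O(N\theta^3)=O(N^{-1/5}).
\]
The state $\mathcal R^N(\Omega)$ is a mixture of coherent states of amplitude $N^{3/5}w$, where $w$ is the average of $N$ independent samples of $y$. Measuring such a state gives a Poisson number $j$ with mean $N^{6/5}\|w\|^2$, and leaves $(w/\|w\|)^{\otimes j}$. Since $\E\|w-\mu\|^2\le1/N$, Chebyshev's inequality gives both stated bounds except with probability $O(N^{-1/2})$.

\emph{Implementation.} Keep the sectors $j\le N^4$, and set $A$ to zero on the last one. Store a counter and $N^4$ registers. Symmetrization is an average of permutations, so (B1) and (B3) implement each truncated step at the stated cost.

To bound the truncation error, fix the coins and retain the discarded registers. Let $\mathsf N$ be the particle number, and let $F(t)=\<(\mathsf N+1)^2\>$ at time $t$ of the truncated evolution. The sector bound on $A$ gives $|F'|=O(\<(\mathsf N+1)^{3/2}\>)=O(F^{3/4})$. Hence $F=O(N^{12/5})$ up to the final time $N\theta=N^{3/5}$. On the truncated state, the two generators differ by a vector of norm at most $\sqrt{F/N^4}$. By Duhamel's formula the total error is $O(N^{3/5}N^{6/5}N^{-2})=O(N^{-1/5})$.
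\end{proof}

\subsection{Proof of Theorem~\ref{thm:network}}

\begin{algorithm}[htbp]
\KwIn{A Gibbs network, its oracles, and $\eps$.}
\KwOut{$S$ copies of each state $\rho_v$ in \eqref{eqn:goal}.}
Let $N=(SN_0)^{100}$\;
\For{$v=1$ \KwTo $V$}{
Set $Z=e^{2S}$\;
Form $C$ in \eqref{eqn:C} for $v$ and $Z$. Run Lemma~\ref{lem:copy}, drawing $NN_0$ copies of each earlier node from stock. Let $j$ be the number of registers returned\;\label{lin:run}
If $j<\delta^2N^{6/5}/3$, discard them, halve $Z$, and return to Line~\ref{lin:run} (abort after $5S$ attempts). Otherwise keep them as the stock of node $v$\;
}
For each $v$, apply the channel of Lemma~\ref{lem:program} $S$ times to fresh copies, and return the results\;
\caption{Simulating a Gibbs network.}\label{algo:main}
\end{algorithm}

We analyze the idealized run in which every call to Lemma~\ref{lem:copy} returns exactly the mixture described there, and we condition on the vectors $w$. There are at most $5S^2$ calls, so this changes the output by $O(S^2N^{-1/5})$. We maintain the following invariant. There is a flat list $(\psi_u)$ such that, for every processed node $u$:
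\begin{enumerate}[label=(\roman*)]
\item the stock of $u$ consists of copies of a real unit vector $\psi'_u$ with $\|\psi'_u-\psi_u\|\le4SN^{-1/4}$;
\item $\|\sigma_u(\psi)-\Gibbs(h_u[\psi])\|_1\le\eps$.
\end{enumerate}

Each stock starts with at least $\delta^2N^{6/5}/3$ copies, which exceeds the total demand $5S^2NN_0+S^2k$. Conjugate copies are obtained by swapping $X$ and $X'$. Conjugating the construction of $C$, and then swapping $X$ and $X'$ in its output, gives $\sum_x\overline{C_x}\otimes|x\>$. This is the only use of the $\overline{H_a}$.

Consider an attempt for node $v$ with $Z\ge Z_v$. This holds initially, since $Z_v\le ne^S$. Let $\Psi'=\bigotimes_{u<v}\psi_u'^{\otimes N_0}$ and $\mu=\<\Psi'|C|\Psi'\>$. By (i), $\|\Psi'-\Psi\|\le\delta^2$. Lemmas~\ref{lem:target} and~\ref{lem:C}(a) give
\[
\|\mu/\delta-\phi\|=O(\delta),\qquad\frac{j}{\delta^2N^{6/5}}=\frac{Z_v}{Z}+O(\delta).
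\]
If the attempt is rejected, then $Z_v<Z/2$, so halving preserves $Z\ge Z_v$. Since $Z_v\ge e^{-S}$, one of the first $5S$ attempts is accepted.

For the accepted attempt, $\|\mu\|\ge\delta/2$. Define $\psi_v=\mu/\|\mu\|$ and $\psi'_v=w/\|w\|$. Then (i) holds. Lemma~\ref{lem:C}(b) gives
\[
\|\psi_{v,\lambda}\|^2\le4\alpha_\lambda^2\le e^\lambda/Z_v,
\]
so the extended list is exactly flat. This is why errors do not accumulate from node to node. Finally, $\psi_v$ is within $O(\delta)$ of $\phi/\|\phi\|$, and Lemma~\ref{lem:target} gives (ii) when $C_0$ is large enough.

Put $\rho_v=\sigma_v(\psi)$. Then $h_v(\rho)=h_v[\psi]$, so (ii) is \eqref{eqn:goal}. By (i) and Lemma~\ref{lem:program}, the at most $S^2$ returned registers are independent, and each is within $O(S^{-4})$ of its target. The total error is below $1/S$. Since $N=K^{O(1)}$, Lemmas~\ref{lem:C} and~\ref{lem:copy} give cost $\sqrt n\,K^{O(1)}$. The long sequences in (B3) reuse their ancillas, so $K^{O(1)}$ qubits suffice. \qed

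\section{Applications}

\subsection{Correlated equilibria}

We use the tree of learners from \cite{DDFG,PR} and repeat its short analysis. The additional observation is that this tree has anchors of constant depth and small drift.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=\eps/6$, $J=\lceil2/\eta\rceil$ and $M=\lceil\eta^{-2}\ln n\rceil$. The nodes are pairs $(i,s)$, where $i$ is a player and $s$ is a nonempty string of at most $J$ letters from $\{0,\dots,M-1\}$. For a string $t$ of length $J$, put
\[
\theta_{i,t}=\frac1J\sum_{j=1}^J\rho_{i,t_1\cdots t_j},\qquad
G_{i,t}=\tr_{\text{all but }i}\Big[H_i\Big(I_i\otimes\bigotimes_{i'\ne i}\theta_{i',t}\Big)\Big].
\]
For a shorter string $s$, possibly empty, let $G_{i,s}$ be the average of $G_{i,t}$ over the extensions $t$ of $s$. For a letter $b$, give node $(i,sb)$ the field $\eta\sum_{b'<b}G_{i,sb'}$. The string of any input is either a prefix of $s$ or begins with some $sb'$, $b'<b$. Ordering the nodes by the dictionary order of their strings therefore gives a Gibbs network. We may take $S=\poly(m)\cdot(\log n)^{O(J)}$, up to a constant depending on $\eps$.

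\emph{Complexity.} Fix an integer $Q\ge2$ and let $L=\lceil M/Q\rceil$. Anchor $(i,sb)$ at $(i,sb^*)$, where $b^*=L\lfloor b/L\rfloor$. The drift is at most $\eta(L-1)\le2\ln n/(\eta Q)$.

Label each node by replacing every letter $b$ of its string with $\lfloor b/L\rfloor<Q$. Consider an input of $(i,sb^*)$. Its label is either a proper prefix of the label of $(i,sb)$, or first differs from that label by a smaller letter. In both cases it comes earlier in dictionary order. The depth is thus at most the number of labels, so $D\le2Q^J$.

Apply Theorem~\ref{thm:network} with accuracy $\eta$. Then
\[
K\le e^{1/\eta}\,n^{2/(\eta^2Q)}\,S^{2Q^J}.
\]
Take $Q$ to be a large constant times $1/(\eta^2\gamma)$. The factor $K^{O(1)}$ is then $n^{\gamma/2}m^c$ times a fixed power of $\log n$, which is $O(n^\gamma m^c)$.

\emph{Correctness.} Fix states that satisfy \eqref{eqn:goal}, and let $\varrho=\E_t\bigotimes_i\theta_{i,t}$. The algorithm prepares it by choosing a random $t$ and, independently for each player, a random nonempty prefix.

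Fix $i$ and a string $s$ of length less than $J$. Write $h_b=\eta\sum_{b'<b}G_{i,sb'}$. The Golden--Thompson inequality gives
\[
\tr e^{h_{b+1}}\le\tr e^{h_b}\cdot\exp\big(\eta\tr[G_{i,sb}\Gibbs(h_b)]+\eta^2\big).
\]
Multiply over $b$, and use $\tr e^{h_M}\ge e^{\eta M\lambda_{\max}(G_{i,s})}$ together with \eqref{eqn:goal}. This yields
\[
\E_b\tr[G_{i,sb}\,\rho_{i,sb}]\ge\lambda_{\max}(G_{i,s})-3\eta.
\]
Let $\Lambda_j\in[-1,1]$ be the average of $\lambda_{\max}(G_{i,s})$ over strings of length $j$. The payoff of player $i$ is
\[
\tr[H_i\varrho]=\frac1J\sum_{j=1}^J\E_{|s|=j}\tr[G_{i,s}\rho_{i,s}]\ge\frac1J\sum_{j=1}^J\Lambda_{j-1}-3\eta.
\]
A deviation replaces each $\rho_{i,s}$ in this expression by another state and leaves each $G_{i,s}$ unchanged. It earns at most $\frac1J\sum_{j=1}^J\Lambda_j$. The gain is at most $(\Lambda_J-\Lambda_0)/J+3\eta\le4\eta$.

A mixture of separable $4\eta$-correlated equilibria is again one. The actual output is within $1/S\le\eta$ of such a mixture, so it is a $6\eta$-correlated equilibrium.
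\end{proof}

\subsection{Nash equilibria of common-interest games}

\begin{theorem}\label{thm:nash}
Fix $\eps\in(0,1/2)$ and suppose that $H_1=\dots=H_m$. In the same input model, there is an algorithm of cost $\sqrt n\poly(m,\log n)$ whose output is within $\eps$ of a mixture of $\eps$-Nash equilibria. The degree of the polynomial depends on $\eps$.
\end{theorem}

\begin{proof}
Let $\eta=\eps/7$ and $J=\lceil2/\eta\rceil$. To each string $s$ of at most $J$ players we attach a profile, consisting of one node per player. The empty string gets $m$ nodes with zero field. The profile of $si$ is that of $s$ with the $i$th node replaced by a new one. Its field is $(\ln n/\eta)G$, where $G$ is the payoff observable contracted with the other $m-1$ states in the profile of $s$.

Let every node be its own anchor. The drift is zero, the depth is at most $J+1$, and we may take $S=\poly(m,\log n)$. Theorem~\ref{thm:network} with accuracy $\eta$ has the stated cost. The Gibbs variational principle and \eqref{eqn:goal} show that each new node is within $2\eta$ of a best response.

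Estimate the payoff of every profile to within $\eta$, by Hadamard tests on spare copies. For large enough polynomial $S$, all estimates are correct except with probability $\eta$. Start at the empty string, and move from $s$ to some $si$ whenever the estimated gain exceeds $3\eta$. Each move raises the true payoff by more than $\eta$, so the walk stops after fewer than $J$ moves. At that point no player can gain more than $3\eta+2\eta+2\eta=\eps$. Output an unused copy of the profile.
\end{proof}

\section{Quantum lower bounds}

\begin{theorem}\label{thm:lower}
Let $\eps\le1/3$. Preparing an $\eps$-correlated equilibrium requires $\Omega(\sqrt n)$ queries. Returning, with probability $2/3$, a classical string that determines one without further queries requires $\Omega(n/\log n)$ queries. Both bounds hold for common-interest games with real payoff observables.
\end{theorem}

\begin{proof}
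Let every payoff observable be $\Pi\otimes I$, where $\Pi=|\varphi\>\<\varphi|$ acts on the first player's register and $\varphi$ has real entries. Use the block-encoding that flips an ancilla on the range of $I-\Pi$. The first player can earn $1$ by deviating. Hence its marginal $\rho$ in an equilibrium satisfies $\<\varphi|\rho|\varphi\>\ge2/3$.

If $\varphi$ is an unknown basis vector, a query is a search query, and measuring $\rho$ finds $\varphi$. The first bound follows from \cite{BBBV}.

For the second bound we use a standard dimension count. Random sign vectors give a family of $2^{\Omega(n)}$ real unit vectors whose pairwise overlaps are at most $1/10$ in absolute value. The sum of two of their projectors has norm at most $1.1<4/3$, so a description of $\rho$ identifies $\varphi$. After $T$ queries, the amplitudes of the purified algorithm are polynomials of degree at most $2T$ in the entries of $\varphi$. All final states therefore lie in one subspace of dimension at most $(n+1)^{2T}$. A measurement identifies a uniformly random member of the family with probability at most $(n+1)^{2T}2^{-\Omega(n)}$. Thus $T=\Omega(n/\log n)$.
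\end{proof}

\section{Conclusion}

At fixed accuracy, and with access to conjugate oracles, correlated equilibria of quantum games can be prepared with the dimension exponent of unstructured search, up to an arbitrarily small loss. The cost is polynomial in the number of players. The algorithm keeps its history in quantum states and replenishes them as it goes. Three questions remain.
\begin{itemize}
\item Can the cost be reduced to $\tilde O(m\sqrt n)$, as for classical games \cite{LWZ}? Our factor $n^\gamma$ pays for the drift, and the power of $m$ pays for the depth.
\item Is the exponential dependence on depth in Theorem~\ref{thm:network} necessary for algorithms that make $n^{1-\Omega(1)}$ queries?
\item Can the conjugate oracles be removed? They serve only to cancel the imaginary part of a covariance matrix in Lemma~\ref{lem:copy}.
\end{itemize}

\end{document}
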